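# Long-time memory in the parallel dynamics of Ising spin systems on finitely connected random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the single-spin process of Hatchett *et al* forgets its past, at positive temperature and zero global field. Memory is measured by the autocorrelation at even lag $\lambda$, and by the largest effect of local fields applied more than $\lambda$ steps ago. For symmetric graphs and bonds with at most Gaussian tails, in paramagnetic equilibrium above the spin-glass temperature, we prove that both decay as $\lambda^{-(1+o(1))z}$, where $\langle\cosh^z(\beta J/c)\rangle_J=\log\lambda$. For Gaussian bonds $z$ grows as $\sqrt{\log\log\lambda}$. For fully asymmetric graphs and a random start both quantities vanish. Partly symmetric graphs do not lie between these two limits. For Gaussian bonds, a random start and any intermediate degree of symmetry, we prove the lower bound $\lambda^{-(\log\log\lambda)^\gamma}$ for every $\gamma>0$, at all connectivities and positive temperatures. The proof constructs finite trees in which the white noise delivered by one-way bonds stabilizes a hierarchical memory.

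## 1. Introduction

The dynamics of Ising spins on large finitely connected random graphs is governed by an equation for single-spin path probabilities. Hatchett *et al* [1] derived it for graphs in which a fraction $\epsilon$ of the bonds act in both directions, and it is now known as the dynamic cavity equation [2, 3]. For $\epsilon>0$ it involves the whole history of a spin. Its stationary state was therefore approximated in [1] by retaining only the last $\lambda$ steps, at a cost exponential in $\lambda$. Later schemes also compress or truncate the history [4–6]. What a truncation can achieve is limited by how fast the exact solution forgets.

Rare regions are known to slow down the relaxation of diluted magnets [7], and their role on random graphs was discussed in [8, 9]. Rigorous decay laws exist for the random chain [10]. On regular trees the relaxation time is bounded up to the Kesten–Stigum threshold [11]. For Poissonian graphs, Mossel and Sly [12] proved that sequential dynamics of the ferromagnet in its uniqueness regime mixes in $N^{1+\Theta(1/\log\log N)}$ steps. Their lower bound comes from stars, and the constants in their two bounds are not matched. Mixing bounds for spin glasses at large connectivity are given in [13]. All these results assume detailed balance. Non-reversible steady states on trees were studied in [14, 15], and a memory time stretched-exponential in the number of spins was recently predicted for a different non-equilibrium model on a tree [16].

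In this paper we first treat symmetric graphs. For bonds with at most Gaussian tails we determine the exponent of the equilibrium decay, including its constant, at every temperature above the spin-glass temperature. Stars turn out to be optimal: no other structure contributes more to leading order.

We then show that stars cease to be optimal once some bonds are one-way. For Gaussian bonds and $0<\epsilon<1$ the memory eventually exceeds every fixed positive power of the symmetric decay law. We know of no earlier rigorous result on the decay of memory for this range of $\epsilon$.

## 2. Model definitions

We use the model of [1] without a global field. At each time step every spin $i$ independently takes the value $\sigma$ with probability $e^{\beta\sigma h_i}/2\cosh\beta h_i$, where $h_i=c^{-1}\sum_jc_{ij}J_{ij}\sigma_j$. The mean number of inputs per spin is $c>0$, and each input is reciprocated with probability $\epsilon$. The bonds $J_{ij}=J_{ji}$ are independent with law $\tilde P$. We fix $0<\beta<\infty$, write $K=\beta J/c$, and assume throughout that

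$$J\neq0\ \text{ almost surely},\qquad \langle e^{sJ^2}\rangle_J<\infty\ \text{ for some } s>0. \tag{1}$$

Thermal averages are written $\langle\cdots\rangle$, bond averages $\langle\cdots\rangle_J$, and disorder averages $\overline{\cdots}$. For $N\to\infty$, the probability of a single-spin path $\boldsymbol\sigma$ in a local field path $\boldsymbol\theta$ obeys [1]

$$P(\boldsymbol\sigma|\boldsymbol\theta)=p_0(\sigma(0))\sum_{k\ge0}\frac{e^{-c}c^k}{k!}\prod_{\ell=1}^k\Big\{\int\! dJ_\ell\,\tilde P(J_\ell)\sum_{\boldsymbol\sigma_\ell}\big[\epsilon P(\boldsymbol\sigma_\ell|\tfrac{J_\ell}{c}\boldsymbol\sigma)+(1-\epsilon)P(\boldsymbol\sigma_\ell|\mathbf 0)\big]\Big\}\prod_t\frac{e^{\beta\sigma(t+1)h(t)}}{2\cosh\beta h(t)} \tag{2}$$

with $h(t)=\theta(t)+c^{-1}\sum_\ell J_\ell\sigma_\ell(t)$.

Consider a random tree $\mathcal T$ with root $o$, in which each site has a Poisson($c$) number of children. Every child acts on its parent. With probability $\epsilon$ the bond is *reciprocal* and the parent acts back; otherwise it is *one-way*. The field $\boldsymbol\theta$ acts on the root only. Summing over the subtrees of the children shows that the averaged law of the root path satisfies (2). The solution of (2) is unique by induction on time, so we may work on $\mathcal T$.

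The tree has two useful properties.

*Monotonicity.* A gauge transformation that fixes the root makes all bonds positive, and we assume this has been done. If each update is driven by an independent uniform random number, all spins are then monotone functions of these numbers, of the initial state and of $\boldsymbol\theta$.

*Parity.* The root at time $t$ depends only on pairs (site, time $s$) for which the depth of the site has the parity of $t-s$. We may therefore group two time steps into a *round*, in which the sites of odd depth are updated first and those of even depth second.

In a *random start* the initial spins are independent and unbiased. For $\epsilon=1$ we also allow an *equilibrium start*, drawn from a Gibbs measure of $\mathcal T$, and still write $P(\boldsymbol\sigma|\boldsymbol\theta)$ for the averaged law of the root path. The *paramagnetic start* is the Gibbs measure with free boundary conditions.

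Let $m(t|\boldsymbol\theta)=\sum_{\boldsymbol\sigma}\sigma(t)P(\boldsymbol\sigma|\boldsymbol\theta)$. For even $\lambda\ge2$ we define

$$M(\lambda)=\tfrac12\limsup_{t\to\infty}\ \sup_{\boldsymbol\theta,\boldsymbol\theta'}\big|m(t|\boldsymbol\theta)-m(t|\boldsymbol\theta')\big|,\qquad C(\lambda)=\liminf_{t\to\infty}\overline{\langle\sigma_o(t+\lambda)\sigma_o(t)\rangle}. \tag{3}$$

The supremum is over field paths that vanish from time $t-\lambda$ onwards. Any approximation of $P(\boldsymbol\sigma|\boldsymbol\theta)$ that uses only the last $\lambda$ field values thus has a worst-case error of at least $M(\lambda)$ in the magnetization. The autocorrelation $C$ is taken at zero field, for the random or the paramagnetic start.

By monotonicity, the supremum in (3) is obtained by pinning the root to $+1$ and to $-1$ until time $t-\lambda$. Hence each tree contributes an amount $M_{\mathcal T}\ge0$ to $M$. Its contribution $C_{\mathcal T}$ to $C$ is also non-negative. For the random start this is Harris' inequality [17], which says that increasing functions of independent variables have non-negative covariance. For the paramagnetic start it follows from (7) below. Lower bounds can therefore be obtained from any family of trees we choose.

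For $\epsilon=0$ and the random start, $M=C=0$. Indeed the root does not act on its children, and its values at different times depend on disjoint sets of random numbers and initial spins.

From now on $L=\log\lambda$. All asymptotic statements refer to $\lambda\to\infty$ at fixed $c,\beta,\epsilon,\tilde P$.

## 3. The contribution of stars

Define $z=z(\lambda)$ by

$$\big\langle(\cosh K)^z\big\rangle_J=\log\lambda. \tag{4}$$

By (1), $z\to\infty$ and $z=O(\log L)$. For the two bond laws considered in [1],

$$\pm J\text{ bonds:}\quad z=\frac{\log\log\lambda}{\log\cosh(\beta J/c)},\qquad\qquad\text{Gaussian, variance }J^2\text{:}\quad z\sim\frac{c}{\beta J}\sqrt{2\log\log\lambda}. \tag{5}$$

**Theorem 1.** *Let $\epsilon>0$. For each of the starts for which they are defined, $M(\lambda)$ and $C(\lambda)$ are at least $\lambda^{-(1+o(1))z}$.*

As in [12], we use stars. Suppose that all children of the root are reciprocal and childless, with bonds $K_1,\dots,K_k$, and put $X_\ell=\log\cosh K_\ell$. Observed once per round, the root is a symmetric two-state Markov chain. With $H=\sum_\ell K_\ell\sigma_\ell$, and averaging given $\sigma_o=1$, its flip probability is

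$$\Big\langle\frac1{1+e^{2H}}\Big\rangle\le\tfrac12\langle e^{-H}\rangle=\tfrac12e^{-\sum_\ell X_\ell}.$$

If $\sum X_\ell\ge L$, then $M_{\mathcal T}=C_{\mathcal T}\ge(1-1/\lambda)^{\lambda/2}\ge\frac12$.

The number of reciprocal childless children is Poissonian with mean $c'=c\epsilon e^{-c}$. Independently, there are no other children with probability at least $e^{-c}$. Fix $\delta>0$ and choose $y>0$ with $c'\langle Xe^{yX}\rangle_J=(1+\delta)L$. We have $\langle Xe^{yX}\rangle_J\ge(\langle e^{yX}\rangle_J-1)/y$, and Jensen's inequality gives $\langle e^{(1+\delta)zX}\rangle_J\ge L^{1+\delta}$. Hence $y\le(1+\delta)z$ for large $L$.

Tilt the law of these children by $e^{y\sum X_\ell}$. The sum $\sum X_\ell$ then has mean $(1+\delta)L$ and variance $c'\langle X^2e^{yX}\rangle_J$. Splitting at $X=\sqrt L$ and using (1) shows that this variance is $O(L^{3/2})$. So the sum lies in $[L,(1+2\delta)L]$ with tilted probability at least $\frac12$. Undoing the tilt gives

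$$\mathrm{Prob}\Big(\sum X_\ell\ge L\Big)\ge\tfrac12e^{-(1+2\delta)(1+\delta)zL}.$$

Since $\delta$ is arbitrary, this proves Theorem 1.

## 4. Fully symmetric connectivity

**Theorem 2.** *Let $\epsilon=1$ and $c\langle\tanh^2K\rangle_J<1$. For the paramagnetic start,*

$$M(\lambda)=\lambda^{-(1+o(1))z},\qquad C(\lambda)=\lambda^{-(1+o(1))z}. \tag{6}$$

*The formula for $M$ holds for every equilibrium start. If $c\langle\tanh|K|\rangle_J<1$, both formulas also hold for the random start.*

The first hypothesis says that the temperature exceeds the spin-glass temperature of [18]. It permits ferromagnetic order. For the ferromagnet with unit bonds and $c=5$, at the temperatures $0.5$ and $0.8$ used to test the truncation in [1], one has $c\tanh^2K\simeq0.72$ and $0.30$.

Only the upper bounds remain to be proved. We combine censoring with local equilibration, as in [12], and use a weighted distance between two copies, as in [11]. The additional difficulty is that slow regions do occur within reach of the root, and their weight must be controlled without losing the constant in (6).

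### 4.1. Reduction to a finite tree

Let $\pi$ be an Ising measure, with arbitrary fields, on a deep finite truncation of $\mathcal T$. Let $\pi^\pm$ be $\pi$ conditioned on $\sigma_o=\pm1$. Monotonicity gives

$$\Delta(\pi)=\tfrac12\big[\langle\sigma_o(\lambda)\rangle_{\pi^+}-\langle\sigma_o(\lambda)\rangle_{\pi^-}\big]\ge0, \tag{7}$$

where the subscript denotes the initial law. For the paramagnetic start, $C_{\mathcal T}=\Delta(\pi)$ with zero fields.

For any equilibrium start we may freeze all spins below a sufficiently large depth without affecting the root up to time $t$. Given the frozen spins, the initial law is a measure $\pi$ as above. It lies stochastically between $\pi^-$ and $\pi^+$, and pinned updates preserve $\pi^\pm$. Hence $M_{\mathcal T}\le\sup_\pi\Delta(\pi)$.

We shall use the following influence bound [11]. In any fields, reversing a fixed spin at $u$ changes the equilibrium probability of $\sigma_v=1$ by at most the product of $\tanh K$ along the path from $u$ to $v$. This holds because the spins on the path form a Markov chain, and $\frac12[\tanh(h+K)-\tanh(h-K)]\le\tanh K$. We write $w_v$ for the product along the path from $o$ to $v$.

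If $c\langle\tanh|K|\rangle_J<1$, the sum of $w_u$ over depth $n$ tends to zero almost surely. The dynamics from any start lies between the two finite chains in which depth $n$ is frozen to $+1$ and to $-1$. Letting $t\to\infty$ and then $n\to\infty$, the influence bound shows that it converges locally to the paramagnetic state, conditioned on the root if that is pinned. The last assertion of Theorem 2 thus follows from the first.

It remains to bound $\Delta(\pi)$. For this we may omit updates, by the censoring inequality of Peres and Winkler [19], whose proof in our setting is short. Let $\Pi_v$ be the $\pi$-average over the spin at $v$ given all others. Then

$$\Delta(\pi)=(\phi,\Pi_{v_1}\cdots\Pi_{v_n}\sigma_o)_\pi,$$

where $v_1,\dots,v_n$ lists the updates and $\phi=(\pi^+-\pi^-)/2\pi$ is increasing. Each $\Pi_v$ is self-adjoint and preserves increasing functions. For increasing $f,g$ we have $(f,\Pi_vg)_\pi\le(f,g)_\pi$. Deleting a factor therefore cannot decrease the expression.

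Run two copies from $\pi^\pm$ in the monotone coupling, with any schedule of updates, and let $d_u$ be the probability that they differ at $u$. Applying the same argument to $\sigma_u$, and deleting all factors, gives $0\le d_u\le w_u$ at all times.

### 4.2. Sweeps over cells

Choose $\alpha\in(0,1)$ such that $\rho=c\langle|\tanh K|^{2-\alpha}\rangle_J<1$, and let $\xi=L^{-5/\alpha}$. Write $u\ge v$ if $u$ equals $v$ or descends from it, and define

$$Y_v=\sum_{u\ge v}(w_u/w_v)^{2-\alpha},\qquad \Lambda_v=\{u\ge v:\ w_u>\xi w_v\}.$$

We call $\Lambda_v$ the *cell* of $v$. The children of its sites that lie outside it form the set $\partial\Lambda_v$. A site $v$ is *good* if

- its depth is less than $L^2$;
- $Y_v\le L^2$;
- for all fields and initial states, $\lfloor\lambda/L^5\rfloor$ rounds restricted to $\Lambda_v$ bring the cell within total variation distance $e^{-L^3}$ of its equilibrium.

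All other sites are *bad*.

A *sweep* treats the depths $0,1,2,\dots$ below $L^2$ in turn. At each depth it runs $\lfloor\lambda/L^5\rfloor$ rounds in the cells of the good sites of that depth, and omits all other updates. These cells are disjoint and not adjacent. We perform $\lceil L^2\rceil$ sweeps, which takes fewer than $\lambda/2$ rounds. The expected number of good sites is $e^{O(L^2)}$. We may therefore treat each cell as exactly resampled, at an average cost of $e^{-L^3+O(L^2)}$.

Let $r_u$ and $r'_u$ be the values of $d_u/w_u\in[0,1]$ before and after a sweep. Consider the moment at which the cell of a good site $v$ is resampled. The parent $v^-$ already has its final value for this sweep, and $v$ is not touched again. No site of $\partial\Lambda_v$ has been touched yet, since it lies outside the cells of all ancestors of $v$. The influence bound thus gives

$$d'_v\le \frac{w_v}{w_{v^-}}\,d'_{v^-}+\sum_{u\in\partial\Lambda_v}\frac{w_u}{w_v}\,d_u,$$

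with no first term at the root. For all sites we obtain

$$r'_v\le r'_{v^-}+y_v,\qquad y_v=\begin{cases}\sum_{u\in\partial\Lambda_v}(w_u/w_v)^2\,r_u & v\text{ good},\\ 1& v\text{ bad}.\end{cases} \tag{8}$$

Put $\mathcal N=\sum_uw_u^{2-\alpha}r_u$ and $S=\sum_{v\text{ bad}}w_v^{2-\alpha}Y_v$. Summing (8) along paths gives $r'_u\le\sum_{v\le u}y_v$, and hence

$$\mathcal N'\le\sum_vw_v^{2-\alpha}Y_v\,y_v\le S+L^2\sum_uw_u^{2-\alpha}r_u\sum_{v\text{ good}:\ u\in\partial\Lambda_v}(w_u/w_v)^\alpha .$$

Fix $u$ and $n\ge0$. At most $4L^2$ good ancestors $v$ of $u$ have $w_u/w_v\in(2^{-n-1}\xi,2^{-n}\xi]$, because each of them contributes at least $\frac14$ to the $Y$ of the highest one. The innermost sum is therefore $O(L^2\xi^\alpha)=O(L^{-3})$, and

$$\mathcal N'\le S+\tfrac12\mathcal N .$$

Initially $\mathcal N\le Y_o$, and always $d_o\le\mathcal N$. After the last sweep we thus have $d_o\le2S+2^{-L^2}Y_o$.

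### 4.3. The disorder average

The mean of $\sum w_v^{2-\alpha}$ over depth $n$ is $\rho^n$, so $\overline{Y_o}=1/(1-\rho)$. Apart from the restriction on depth, the goodness of $v$ depends only on its subtree, which is independent of $w_v$. Therefore

$$\overline S\le\frac{\overline{Y_o\mathbf 1\{o\text{ bad}\}}}{1-\rho}+\frac{\rho^{L^2}}{(1-\rho)^2}.$$

In Appendix B we show that

$$\overline{Y_o\mathbf 1\{o\text{ bad}\}}\le e^{-(1-o(1))zL}. \tag{9}$$

All other terms are $e^{-\Omega(L^2)}$, whereas $zL=O(L\log L)$. This proves Theorem 2.

## 5. Partial connectivity symmetry

**Theorem 3.** *Let $0<\epsilon<1$, and let the bonds be Gaussian with any mean and positive variance. Take the random start. For every $c>0$, $0<\beta<\infty$ and $\gamma>0$, and all sufficiently large even $\lambda$,*

$$M(\lambda),\ C(\lambda)\ \ge\ \lambda^{-(\log\log\lambda)^\gamma}. \tag{10}$$

By (5), stars give this only for $\gamma>\frac12$. In a star each neighbour raises the barrier of the root by at most its bond, and a Gaussian bond of size $B$ has probability $e^{-\Theta(B^2)}$. For each fixed $j\ge1$ we build subtrees that raise the barrier by $B$ and have probability $\exp(-B^{1+1/j+o(1)})$. The idea of stabilizing a memory by a hierarchy goes back to Gács [20], and nested time scales were used to amplify a response in [21].

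### 5.1. A noise-driven switch

Fix $j\ge1$ and let $b$ be a large integer. Constants may depend on $j$ but not on $b$, and we omit integer parts. Set

$$\kappa=(4j+7)\log b,\qquad \tau=b^{4j+4},\qquad \delta_i=\frac{50^{-i}}{b},\qquad \eta_0=\frac1{b\tau},\qquad \eta_i=b^{-2(j+1-i)}\quad(1\le i\le j).$$

A *unit* of level $i\in\{0,\dots,j\}$ consists of the following.

- A *port* $p$. It is joined to its parent $x$, the *input* of the unit, by a reciprocal bond $\kappa$.
- A *latch* $q$. It is a reciprocal child of $p$, with bond $G_i$.
- A *coin*. It is a childless one-way child of $p$, with bond $G_i-\kappa-\frac12\log(1/\eta_i)$.
- For $i\ge1$, $b$ *subunits* of level $i-1$, whose ports are children of $q$.

Here $G_0=3\kappa$ and $G_i=(1-2a_i)b\kappa$, with constants $0<a_i\le\frac1{40}$ chosen in Section 5.2. Each bond may deviate from its stated value by $b^{-2}$. This changes the fields in a unit by $o(1)$.

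Ports have odd depth, so each round updates the ports first and the latches second. A coin produces independent fair signs and acts only on its port. We count its value as fresh noise of the round in which it is read, and not as part of the state.

When the coin opposes $q$, the field on $p$ in the direction of $q$ is $\frac12\log(1/\eta_i)+\kappa(1+xq)$. Otherwise it is at least $3\kappa$. The field on $q$ is $G_ip$ plus $\kappa$ times the sum of the subunit ports. This gives two rules for a round.

**(R1)** If $x\ne q$, the port copies $x$ with probability $(\frac12+o(1))\eta_i$, and copies $q$ otherwise. If $x=q$, it takes this common value except with probability at most $e^{-\kappa}$.

**(R2)** At level $0$ the latch copies $p$. At level $i\ge1$ it becomes positive if at most $a_ib/2$ subunit ports are negative. It also becomes positive if $p$ and at least $2a_ib$ subunit ports are positive. In each case the exceptions have probability at most $e^{-\kappa}$.

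Thus the latch follows its subunits when they are nearly unanimous. Otherwise it holds the latest sample of the input.

Divide time into *blocks* of $\tau$ rounds. The input of a level-$i$ unit is *clean* in a block if it is negative at the start of at most $\delta_i\tau$ rounds. Its port *fails* in a block if it is negative in more than $3\eta_i\tau$ rounds. A latch is called clean if it is clean as the input of its subunits.

In Appendix C we prove the following for $i\ge1$. Whatever the past and the input, both of these implications hold in the next block, except with probability $\zeta=\exp(-b^{j+2})$.

**(G1)** If fewer than $a_ib/4$ subunit ports fail, then $q$ is clean and $p$ does not fail.

**(G2)** If the input is clean and at least $4a_ib$ subunit ports do not fail, then $q$ is clean.

### 5.2. Induction over the levels

Since bonds are reciprocal, a unit affects its own input. We therefore allow the input in each round to be chosen by any rule that depends on the past. We claim that there are $B_i=\Theta(b^i\log b)$ and $R_i=e^{O(B_i)}$ such that, for every initial state and every such rule,

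$$\mathrm{Prob}\big(\text{input clean in blocks }1,\dots,R_i,\ \text{ port fails in block }R_i+1\big)\le e^{-B_i}. \tag{11}$$

We first record three facts about this statement.

(a) In proving (11) we may assume that the input is always clean in the first $R_i$ blocks. Simply replace it by $+1$ whenever it would exceed its allowance. This changes nothing on the event in question.

(b) If the unit starts with all spins positive, (11) holds with any $n\ge0$ in place of $R_i$. By monotonicity such a unit stays above a copy that has previously received $R_i$ blocks of positive input.

(c) Bounds of this kind multiply over disjoint units, even if their inputs depend on the past of all of them. Let $V_s$ be the largest conditional probability of the event for unit $s$, given its own history, over all rules for its future input. For either input value, the mean of $V_s$ does not increase in a round. Given the past, the units update independently. So $\prod_sV_s$ is a supermartingale.

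*Level 0.* By (R1) and (R2), the probability that $q$ turns negative at some time in a clean block is at most $\eta_0\delta_0\tau+2\tau e^{-\kappa}\le2b^{-2}$. The probability that a negative $q$ stays negative throughout such a block is at most $(1-\eta_0/3)^{\tau/2}\le1-1/(7b)$. The probability $u_n$ that $q$ is negative after $n$ blocks therefore obeys

$$u_{n+1}\le\Big(1-\frac1{7b}\Big)u_n+\frac2{b^2}.$$

After $R_0=b^2$ blocks it is at most $15/b$. For any input in the next block, the probability that $p$ is ever negative is at most $15/b+(\eta_0+e^{-\kappa})\tau\le17/b$. So (11) holds with $B_0=\frac12\log b$.

*Level $i\ge1$.* Write $B=B_{i-1}$ and $R=R_{i-1}$. In a subunit, the number of sites plus the sum of the bonds is $O(B)$. Hence there is a constant $g\ge1$ such that, in any round, all its spins become positive with probability at least $e^{-gB}$. We choose $a=a_i=1/(40g)$.

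Call $R$ consecutive blocks in which $q$ is clean a *run*. By (c),

$$\mathrm{Prob}\big(\text{a run at a given position, then at least }r\text{ subunit ports fail}\big)\le2^be^{-rB}. \tag{12}$$

*Runs persist.* By (G2) and (12), the probability of a run at a given position followed by an unclean block is at most

$$2^be^{-(1-4a)bB}+\zeta\le e^{-bB/2}. \tag{13}$$

*Runs are created much faster than they end.* In the last round of any block, a given set of $8ab$ subunits becomes entirely positive with probability at least $e^{-8abgB}=e^{-bB/5}$. Suppose this happens. By (G2), (b) and (c), a given later block is the first unclean one with probability at most $2^be^{-4abB}+\zeta$. Since $R=e^{O(B)}$, the sum over $R$ blocks is less than $\frac12$. So any $R+1$ consecutive blocks end with a run with probability at least $\frac12e^{-bB/5}$, whatever the past.

Now take $R_i=(R+1)e^{bB/4}$. The probability that the first $R_i$ blocks contain no run is at most $\exp(-\frac12e^{bB/20})$. By (13), the probability that some run among them is followed by an unclean block is at most $R_ie^{-bB/2}\le e^{-bB/5}$. If neither happens, the last $R$ blocks form a run. By (G1) and (12), the probability of this run followed by a failure of $p$ is at most $2^be^{-abB/4}+\zeta$, for any input in the final block. Adding the three terms proves (11) with $B_i=abB/5$.

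### 5.3. The memory tree

Choose

$$b=\big\lceil(\log L)^{1/(j+1)}\big\rceil,\qquad k=\lceil20L/B_j\rceil,$$

so that $k$ exceeds every fixed power of $b$. Let $\mathcal T$ consist of the root and $k$ units of level $j$, which have the root as their input. Pin the root to $+1$ for a long time, and then release it.

Suppose that fewer than $k/8$ of the $k$ ports fail in a block. Then at most $24\eta_j\tau=o(\delta_j\tau)$ rounds have more than $k/4$ negative ports. In every other round the field on the root exceeds $k$, so the root becomes negative with probability at most $e^{-k}$. The probability of $\delta_j\tau/2$ such errors in a block is at most $2^\tau e^{-k\delta_j\tau/2}\le e^{-kB_j}$. With fewer errors the root is clean.

By (11) and (c), a given block is therefore the first unclean one with probability at most

$$2^ke^{-kB_j/8}+e^{-kB_j}\le e^{-kB_j/10}\le\lambda^{-2}.$$

So the $\lambda$-th block after release is clean with probability at least $1-1/\lambda$, and $\langle\sigma_o\rangle\ge\frac12$ at some time in that block. In the limit of long pinning, $\langle\sigma_o\rangle$ is non-increasing in the number of rounds since release, because pinning for one more round can only raise it. Hence

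$$\langle\sigma_o\rangle\ge\tfrac12\quad\text{after each of the first }\lambda\text{ rounds}. \tag{14}$$

By spin-flip symmetry, $M_{\mathcal T}\ge\frac12$.

We now estimate the probability of such a tree. Prescribing $n$ children for a site costs $O(1+n\log(n+1))$ in the exponent. Prescribing the type of a bond, and its value $K$ to within $b^{-2}$, costs $O(K^2+\log b)$. This is where we use $0<\epsilon<1$ and the Gaussian law. A level-$j$ unit has $O(b^j)$ bonds of size $O(\log b)$ and $O(b^{j-1})$ bonds of size $O(b\log b)$. The total cost is

$$O\big(k\log k+k\,b^{j+1}\log^2b\big)=O(L\,b\log b)=L\,(\log L)^{1/(j+1)+o(1)}. \tag{15}$$

Taking $j>1/\gamma$ proves (10) for $M$.

### 5.4. The autocorrelation

On the same trees it suffices to show $C_{\mathcal T}\ge\lambda^{-O(1)}$. The number of sites plus the sum of the bonds is $O(kB_j)=O(L)$. Consequently a round produces any prescribed state with probability at least $\lambda^{-O(1)}$. Likewise, a disagreement between two ordered copies crosses a given reciprocal bond in one step with probability at least $\lambda^{-O(1)}$.

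Let $F_n$ be the mean of the root after $n$ rounds, as a function of the initial state of the root and the latches. Take $n=\lambda/2+j+1$. By (14) and monotonicity, $F_n$ differs by at least $1$ between the all-positive and the all-negative state. Hence there is a state in which reversing a single site $v$ changes $F_n$ by $\Omega(1/L)$. The same reversal changes $F_{j+1}$ by at least $\lambda^{-O(1)}$, because a walk of exactly $2j+2$ reciprocal bonds leads from $v$ to the root.

For $t\ge2j+4$, let $U$ be the random number used for $v$ in the round ending at time $t-2j-2$. Near the two ends of its range, on intervals of length at least $\lambda^{-O(1)}$, it forces $\sigma_v=1$ and $\sigma_v=-1$ respectively. The other sites are in the state just found with probability at least $\lambda^{-O(1)}$, independently of $U$.

The monotone functions $\langle\sigma_o(t)|U\rangle$ and $\langle\sigma_o(t+\lambda)|U\rangle$ thus both differ by at least $\lambda^{-O(1)}$ between these two intervals. Their covariance is at least $\lambda^{-O(1)}$. By Harris' inequality at fixed $U$, the full covariance is no smaller. This completes the proof of Theorem 3.

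### 5.5. Two complements

*The exponent of $\log\log\lambda$ in (10) cannot in general be made negative.* For $c<1$ the tree is subcritical, and the number of sites plus the sum of the bonds, $W$, has an exponential tail. In one step all spins become positive, regardless of the state, with probability at least $e^{-4W}$. For any $\epsilon$ and the random start this gives

$$M(\lambda),\ C(\lambda)\le e^{-\sqrt\lambda}+\mathrm{Prob}(W>L/8)=O(\lambda^{-\gamma'})\quad\text{for some }\gamma'>0 .$$

*The memory is created by the noise.* A level-$j$ unit has $n=\Theta(b^j)$ sites. By (G1), (b) and (c), if it starts entirely positive its latch stays clean for $e^{\Omega(n)}$ blocks with high probability, whatever the input. If the coins are removed, the unit obeys detailed balance for any constant input. Appendix A then bounds its relaxation time by $\exp(O(b\log^2b))=\exp(n^{1/j+o(1)})$.

## 6. Discussion

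We have bounded what can be gained by increasing the memory depth in the theory of [1]. For Gaussian bonds of variance $J^2$, a random start and $c\langle\tanh|K|\rangle_J<1$, all three regimes can be compared directly:

| Symmetry | $M(\lambda)$ and $C(\lambda)$ |
|---|---|
| $\epsilon=0$ | $0$ |
| $0<\epsilon<1$ | at least $\lambda^{-(\log\log\lambda)^\gamma}$ for every $\gamma>0$ |
| $\epsilon=1$ | $\lambda^{-(1+o(1))(c/\beta J)\sqrt{2\log\log\lambda}}$ |

For no $\epsilon>0$ does a truncation converge exponentially in the worst case over field histories. With $\pm J$ bonds, Theorem 1 shows that accuracy $\delta$ requires

$$\log\lambda\ge(1-o(1))\,\log\cosh(\beta J/c)\,\frac{\log(1/\delta)}{\log\log(1/\delta)}.$$

A table of all paths of this length is larger than any power of $1/\delta$, even at high temperature. In the setting of the table, the depth needed for $0<\epsilon<1$ eventually exceeds every power of the depth needed for $\epsilon=1$.

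These results are asymptotic. The trees of Section 5 are far too rare to appear in simulations, and a particular observable may be approximated well at modest depth. For $0<\epsilon<1$ we have not determined the exact decay law, and we have an upper bound only for $c<1$. Our construction also needs bonds of several sizes, so it remains open whether one-way bonds can improve on stars in the $\pm J$ model.

## Appendix A. Relaxation of a finite tree

Consider an Ising measure $\pi$ on a tree of $n$ sites, with reciprocal bonds $K_e>0$ and arbitrary fields. Let $A$ be the smallest constant such that, for all $f$,

$$\mathrm{Var}_\pi f\le A\sum_v\pi(\mathrm{Var}_vf),$$

where $\mathrm{Var}_v$ is the variance over the spin at $v$ given the others. We show that for any integer $\ell\ge\log_2n$,

$$\log A\le\ell\log4+\max_{|V|\le\ell}\Big[\sum_{e\in E(V)}\log\cosh K_e+2\Big(\ell\sum_{e\in E(V)}K_e^2\Big)^{1/2}\Big]. \tag{A.1}$$

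Here $E(V)$ is the set of bonds touching the set of sites $V$. The first step is a two-state version of the decomposition method of [22].

*Removing one site.* Fix $v$, and let $p_\pm$ be the probabilities of $\sigma_v=\pm1$. Let $\pi_\pm$ be the conditional laws of the other spins, and $f_\pm$ the restrictions of $f$. Then

$$\mathrm{Var}_\pi f=\sum_\pm p_\pm\mathrm{Var}_{\pi_\pm}f_\pm+p_+p_-\big(\pi_+(f_+)-\pi_-(f_-)\big)^2 .$$

Let $\mu=\min(\pi_+,\pi_-)$, with total mass $\omega\le1$. Write the difference of the means as $[\pi_+(f_+)-f_+]+[f_+-f_-]+[f_--\pi_-(f_-)]$, square it, and sum against $\mu$:

$$\omega\big(\pi_+(f_+)-\pi_-(f_-)\big)^2\le3\Big[\sum_\pm\mathrm{Var}_{\pi_\pm}f_\pm+\mu\big((f_+-f_-)^2\big)\Big].$$

Since $\pi_+\pi_-/(p_+\pi_++p_-\pi_-)\ge\mu$, we have $p_+p_-\,\mu((f_+-f_-)^2)\le\pi(\mathrm{Var}_vf)$. The measures $\pi_\pm$ are products over the components left by removing $v$. If $A'\ge1$ bounds the constants of these components in arbitrary fields, it also bounds those of $\pi_\pm$. Altogether $A\le4A'/\omega$.

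*The overlap.* Let $H=\sum_uK_u\sigma_u$, summed over the neighbours of $v$. Let $\pi_0$ be the Ising measure with $v$ deleted, and put $\pi_s=\pi_0e^{sH-\psi(s)}$, so that $\pi_{\pm1}=\pi_\pm$. The neighbours are independent under $\pi_s$. Up to a constant, $\psi(s)=\sum_u\log\cosh(h_u+sK_u)$, with cavity fields $h_u$.

Choose $s\in(-1,1)$ with $\psi'(s)=\frac12[\psi(1)-\psi(-1)]$, and let

$$\Gamma=\tfrac{1+s}2\psi(1)+\tfrac{1-s}2\psi(-1)-\psi(s).$$

Then $\log(\pi_\pm/\pi_s)=(\pm1-s)(H-\psi'(s))-\Gamma$. Under $\pi_s$ the variable $H$ has mean $\psi'(s)$ and variance at most $\sum K_u^2$. Jensen's inequality gives

$$\omega\ge\exp\Big[-\Gamma-2\Big(\sum_uK_u^2\Big)^{1/2}\Big].$$

A neighbour with bond $K$ contributes to $\Gamma$ the integral of $\mathrm{sech}^2$ against a tent function, of base $2K$ and height at most $K/2$. The tent exceeds a level $y\le K/2$ on an interval of length at most $2K-4y$. The integral of $\mathrm{sech}^2$ over such an interval is at most $2\tanh(K-2y)$. The contribution is therefore at most

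$$\int_0^{K/2}2\tanh(K-2y)\,dy=\log\cosh K .$$

*Iteration.* Always remove a site that leaves components of at most half the current size. After at most $\ell$ nested removals only single sites remain, and these have $A=1$. Each bond is used at most once along a nested sequence. The Cauchy–Schwarz inequality now gives (A.1).

*Conversion to rounds.* If $f$ depends only on the even spins, then

$$\mathrm{Var}_\pi f\le An\,\pi\big(\mathrm{Var}(f\,|\,\text{odd spins})\big).$$

So each round contracts variances by a factor at most $1-1/(An)$. After one round from any state, the density with respect to $\pi$ is at most $e^{4\sum_eK_e}$. The total variation distance from $\pi$ after $r$ rounds is thus at most

$$\exp\Big[4\sum_eK_e-\frac{r-1}{2An}\Big]. \tag{A.2}$$

## Appendix B. The probability of a bad site

We first show that $Y_o$ has an exponential tail. It obeys $Y_o=1+\sum_ut_uY_u$, where the sum is over the children and $t=|\tanh K|^{2-\alpha}\le1$. Put $D=2/(1-\rho)$, and choose $s_0>0$ with $\rho e^{Ds_0}\le(1+\rho)/2$. Suppose that $\log\overline{e^{sY}}\le Ds$ for $0\le s\le s_0$ when the tree is truncated at some depth. At the next depth,

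$$\log\overline{e^{sY}}\le s+c\langle e^{Dst}-1\rangle_J\le s+\rho Ds\,e^{Ds_0}\le Ds .$$

The bound holds at depth zero, and hence for the whole tree. It follows that $\overline{Y_o\mathbf 1\{Y_o>L^2\}}=e^{-\Omega(L^2)}$.

If $Y_o\le L^2$, the cell $\Lambda_o$ has at most $n=\lceil L^2\xi^{-2}\rceil=L^{O(1)}$ sites. Let $\ell=\lceil\log_2n\rceil$. Explore the cell from the root, revealing for each site the family of bonds to its children. Successive families are independent and identically distributed, and we pad their list with independent copies to length $n$.

Each set $E(V)$ in (A.1) lies within $2\ell$ of these families, namely those of the sites of $V$ and of their parents. There are at most $n^{2\ell}=e^{O(\log^2L)}$ choices of $2\ell$ families. Each choice contains a Poisson($2\ell c$) number of independent bonds.

Fix a small $\delta>0$. Jensen's inequality and (4) give $\langle(\cosh K)^{(1-\delta)z}\rangle_J\le L^{1-\delta}$. Together with (1), the exponential Markov inequality gives for each choice

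$$\mathrm{Prob}\Big(\sum K^2>L^{3/2}\Big)\le e^{-\Omega(L^{3/2})},$$

$$\mathrm{Prob}\Big(\sum\log\cosh K>(1-2\delta)L\Big)\le\exp\big[-(1-\delta)(1-2\delta)zL+2\ell cL^{1-\delta}\big].$$

Suppose that neither event occurs for any choice. Then every bond in the cell is at most $L$, and (A.1) gives $A\le\lambda^{1-\delta}$ in all fields. By (A.2), the distance from equilibrium after $\lfloor\lambda/L^5\rfloor$ rounds is less than $e^{-L^3}$, so the root is good. A union bound, with $\delta$ arbitrarily small, proves (9).

## Appendix C. A switch during one block

We prove (G1) and (G2). Write $a=a_i$, $\eta=\eta_i$, $\delta=\delta_i$ and $\nu=\eta\delta\tau$. Our parameters satisfy

$$\nu=\Omega(b^{2j+3}),\qquad \eta_{i-1}\tau=o(\nu),\qquad \tau e^{-\kappa}<1 .$$

The rules (R1) and (R2) hold conditionally on the past. By Chernoff's bound, the following four statements therefore all hold except with probability $e^{-\Omega(\nu)}\le\zeta$. Pairs $(x,q)$ refer to the start of a round.

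1. The exceptions of probability at most $e^{-\kappa}$ in (R1) and (R2) occur in at most $\nu/4$ rounds.
2. The new value of $p$ differs from the old value of $q$ in at most $2\eta\tau$ rounds.
3. Among the first $\delta\tau$ rounds with $(x,q)=(-1,1)$, the port copies $x$ at most $2\nu$ times.
4. If there are $40\delta\tau$ rounds with $(x,q)=(1,-1)$, the port copies $x$ in at least $5\nu$ of the first $40\delta\tau$ of them.

*Proof of (G1).* The subunit ports that do not fail have at most $3b\eta_{i-1}\tau$ negative values in total. A round with more than $ab/2$ negative ports uses more than $ab/4$ of these values, so there are only $o(\nu)$ such rounds. By (R2) and statement 1, $q$ is negative at the start of at most $\nu$ rounds, and is therefore clean. By statement 2, $p$ is negative in at most $2\eta\tau+\nu\le3\eta\tau$ rounds.

*Proof of (G2).* Select $4ab$ ports that do not fail. More than half of them are negative in at most $6\eta_{i-1}\tau=o(\nu)$ rounds. Call these rounds, together with those in statement 1, *irregular*. There are at most $\nu/2$ of them.

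In a regular round a positive $p$ makes $q$ positive. So $q$ can turn negative only in an irregular round, or when $p$ copies a negative input. The input is clean, so statement 3 shows that $q$ has at most $1+\nu/2+2\nu\le3\nu$ negative spells in the block.

If there were $40\delta\tau$ rounds with $(x,q)=(1,-1)$, statement 4 would end at least $5\nu-\nu/2$ negative spells, which is impossible. Hence $q$ is negative at the start of at most $41\delta\tau\le\delta_{i-1}\tau$ rounds, and is clean.
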